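# A Short Proof of the Markov Equivalence Theorem for Chain Graphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Frydenberg showed that two chain graphs on the same finite vertex set are Markov equivalent, in the Lauritzen–Wermuth–Frydenberg interpretation, exactly when their underlying undirected graphs and their minimal complexes agree. This theorem is proved here directly from the moralization criterion. For two graphs meeting the condition, a shortest path witnessing a failure of separation in one is shown to be, unchanged, a witness in the other. Both directions of the theorem rest on one observation: a chordless path without complexes lies in the anterior set of its two ends.

*Key words:* chain graphs, complexes, conditional independence, graphical models, Markov equivalence, moral graphs.

## Introduction

This paper is concerned with theorem 5.6 of Frydenberg (1990), which determines when two chain graphs specify the same conditional independence model. The graphs must have the same adjacencies and the same minimal complexes. For directed acyclic graphs the criterion was also found by Verma & Pearl (1990).

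Frydenberg proves sufficiency in two stages. He first treats nested graphs by splitting one chain component at a time, using a recursive description of the Markov property. He then reduces the general case to the nested one by constructing a chain graph larger than both given graphs. A long analysis of directed cycles shows that this third graph has the right complexes. For necessity he gives counter-examples and verifies them by his factorization theorem.

Andersson, Madigan & Perlman (1997) showed that Frydenberg's regularity assumption on the probability measures can be dropped. Studený, Roverato & Štěpánová (2009) study equivalence through elementary operations that merge and split components. Meek & Sadeghi (2026) extend the characterization to a much larger class of mixed graphs, using a separation criterion based on walks and a series of lemmas on inducing walks.

Our purpose is to show that the two given graphs can be compared directly, with no intermediate graphs, no second separation criterion and no calculus of conditional independence. Separation is read from the moral graph of an anterior set, and the difficulty is that the anterior sets of the two graphs differ. We show that the edges *added* by moralization are nevertheless the same. A shortest connecting path is made up of such edges and of stretches without complexes, and these stretches cannot leave an anterior set that contains their ends.

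Section 1 fixes the terminology and proves two elementary lemmas. Section 2 compares the moral graphs, which gives sufficiency. Section 3 supplies the counter-example and concludes with the theorem. The last section discusses the origin of the ingredients.

## 1. Chain graphs and their moral graphs

All graphs have a finite vertex set $V$. Two distinct vertices are joined by at most one edge, either a line $\alpha-\beta$ or an arrow $\alpha\to\beta$, and are then *adjacent*. The *skeleton* is the underlying undirected graph.

A *path* is a sequence $(\gamma_0,\dots,\gamma_n)$, $n\ge0$, of distinct vertices in which consecutive vertices are adjacent, regardless of directions. Its *ends* are $\gamma_0$ and $\gamma_n$, its other vertices are *inner*, and its *segments* are the paths $(\gamma_i,\dots,\gamma_j)$. It is *chordless* if no two non-consecutive vertices are adjacent. It is *descending* if every step is $\gamma_{i-1}-\gamma_i$ or $\gamma_{i-1}\to\gamma_i$.

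Write $\alpha\le\beta$ if there is a descending path from $\alpha$ to $\beta$. This relation is reflexive and transitive. The graph $G$ is a *chain graph* if

$$\alpha\to\beta\quad\text{implies}\quad\beta\not\le\alpha. \tag{1.1}$$

Its *chain components* are the connected components formed by the lines. The *boundary* $bd(\tau)$ of a chain component $\tau$ consists of the vertices sending an arrow into $\tau$. The smallest *anterior set* containing $S\subseteq V$ is

$$an(S)=\{\alpha : \alpha\le\beta\text{ for some }\beta\in S\}.$$

We write $\le_G$ and $an_G$ when the graph has to be named.

A *complex* is a chordless path of the form

$$\alpha\to\gamma_1-\cdots-\gamma_k\leftarrow\beta,\qquad k\ge1.$$

These are the *minimal complexes* of Frydenberg (1990). If one inner vertex of a complex lies in $an(S)$, then the whole complex does. Also, by (1.1),

$$\text{no inner vertex of a complex with ends }\alpha,\beta\text{ lies in }an(\{\alpha,\beta\}). \tag{1.2}$$

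We call a path *plain* if it is chordless and none of its segments is a complex.

**Lemma 1.1**
*In a chain graph, a plain path from $\alpha$ to $\beta$ lies in $an(\{\alpha,\beta\})$.*

*Proof.* Suppose a vertex $\gamma$ of the path has $\gamma\not\le\alpha$ and $\gamma\not\le\beta$. Then on each side of $\gamma$ the path contains an arrow pointing in the direction of $\gamma$. So, reading from $\alpha$, some forward arrow precedes some backward arrow. A closest such pair has only lines between them and therefore bounds a complex, a contradiction. □

Let $M_G(S)$ denote the *moral graph* of the subgraph induced by $an(S)$, often written $(G_{an(S)})^m$. It is obtained from the skeleton on $an(S)$ by joining every two non-adjacent vertices that belong to $bd(\tau)$ for a common chain component $\tau\subseteq an(S)$. We call these added edges *marriages*. The ends of a marriage are thus never adjacent in $G$.

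**Lemma 1.2**
*Two vertices of a chain graph $G$ are married in $M_G(S)$ if and only if they are the ends of a complex lying in $an(S)$.*

*Proof.* The ends of a complex are non-adjacent and belong to the boundary of the chain component containing its inner vertices. This proves "if".

Conversely, let $\alpha,\beta\in bd(\tau)$ be non-adjacent, with $\tau\subseteq an(S)$. As $\tau$ is connected, there is a path from $\alpha$ to $\beta$ with all inner vertices in $\tau$, and a shortest one is chordless. By (1.1), all edges within $\tau$ are lines and all edges between $\{\alpha,\beta\}$ and $\tau$ are arrows into $\tau$. Hence this path is a complex. □

## 2. Chain graphs with the same complexes

Two chain graphs with the same skeleton and the same complexes clearly have the same plain paths. Their anterior sets, however, need not agree.

*Example.* Let both $G$ and $H$ have the arrows $\alpha\to\gamma\leftarrow\beta$ and $\alpha\to\delta\leftarrow\beta$. Let the only other edge be $\gamma\to\delta$ in $G$ and $\delta\to\gamma$ in $H$. For $S=\{\delta\}$ the complex through $\gamma$ lies in $an_G(S)$ but not in $an_H(S)$. Yet $\alpha$ and $\beta$ are still married in $M_H(S)$, by the complex through $\delta$, which is closer to $S$. □

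The next proof shows that a complex closest to $S$ always serves in both graphs.

**Lemma 2.1**
*If the chain graphs $G$ and $H$ have the same skeleton and the same complexes, then $M_G(S)$ and $M_H(S)$ have the same marriages for every $S\subseteq V$.*

*Proof.* By symmetry it is enough to consider a pair $\alpha,\beta$ married in $M_G(S)$. By lemma 1.2 there are a complex $\kappa$ with ends $\alpha,\beta$ and a path $\rho$, descending in $G$, from an inner vertex $\gamma$ of $\kappa$ to a vertex of $S$. Choose $\kappa$, $\gamma$ and $\rho$ so that $\rho$ is as short as possible, and put

$$D=\{\nu\in V:\gamma\le_H\nu\}.$$

Since $\kappa$ is also a complex in $H$, the set $D$ contains its inner vertices and, by (1.2), neither $\alpha$ nor $\beta$. If $\rho$ lies in $D$, then $\gamma\in an_H(S)$, so $\alpha$ and $\beta$ are married in $M_H(S)$ by lemma 1.2.

Suppose instead that $\rho$ leaves $D$, and let $\delta$ be its first vertex outside $D$. As $\gamma\le_G\delta$, (1.2) gives

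$$\delta\notin an_G(\{\alpha,\beta\}). \tag{2.1}$$

Follow $\kappa$ from $\alpha$ to $\gamma$ and then $\rho$ to $\delta$, erasing any loops. This gives a path from $\alpha$ to $\delta$ that descends in $G$ and has all its inner vertices in $D$. Let $\sigma$ be a shortest path with these properties.

By (1.1) a chord of $\sigma$ cannot be an arrow pointing backwards in $G$, and any other chord would shorten $\sigma$. So $\sigma$ is chordless. Being descending, it is plain in $G$, and hence plain in $H$. By lemma 1.1, an inner vertex $\nu$ of $\sigma$ would satisfy $\nu\le_H\alpha$ or $\nu\le_H\delta$. This is impossible, because $\nu\in D$ while $\alpha,\delta\notin D$. Thus $\sigma$ is a single edge, and by (2.1) this edge is $\alpha\to\delta$ in $G$.

The same argument gives $\beta\to\delta$ in $G$. Now $\alpha\to\delta\leftarrow\beta$ is a complex, and the part of $\rho$ starting at $\delta$ is shorter than $\rho$. This contradicts our choice. □

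For disjoint $A,B,C\subseteq V$ we write $A\perp B\mid C\,[G]$ if every path from $A$ to $B$ in $M_G(A\cup B\cup C)$ meets $C$. These statements are the *separations* of $G$.

**Proposition 2.2**
*Chain graphs $G$ and $H$ with the same skeleton and the same complexes have the same separations.*

*Proof.* Suppose that $A\perp B\mid C\,[G]$ fails, and put $S=A\cup B\cup C$. Let $\pi$ be a shortest path from $A$ to $B$ in $M_G(S)$ that avoids $C$. It has no chord in $M_G(S)$. We show that $\pi$ is a path in $M_H(S)$, which by symmetry proves the proposition.

The marriages on $\pi$ are edges of $M_H(S)$ by lemma 2.1. Deleting these edges cuts $\pi$ into paths of the common skeleton, possibly single vertices. Each piece is chordless in the skeleton. It is also plain, since by lemma 1.2 the ends of a complex on it would be married in $M_G(S)$, giving a chord of $\pi$.

Each end of a piece belongs to $S$ or to a marriage of $M_H(S)$, and so lies in $an_H(S)$. By lemma 1.1, applied in $H$, the whole piece lies in $an_H(S)$. Its edges are therefore edges of $M_H(S)$. □

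## 3. Markov equivalence

Let $P$ be a probability measure on a product space $\times_{\alpha\in V}\mathscr X_\alpha$, with coordinates $X_\alpha$. The notation $A\perp B\mid C\,[P]$ stands for conditional independence of $X_A$ and $X_B$ given $X_C$. We call $P$ *$G$-Markovian* if it has the global Markov property, that is, if $A\perp B\mid C\,[G]$ always implies $A\perp B\mid C\,[P]$.

For necessity we use Frydenberg's counter-example, a binary Markov chain along a path. Lemma 1.1 lets us verify it directly.

**Proposition 3.1**
*If two chain graphs on $V$ differ in their skeletons or in their complexes, then some strictly positive probability measure on $\{-1,1\}^V$ is Markovian for one of them and not for the other.*

*Proof.* We first name the graphs $G$ and $H$ and choose a path $\pi$ that is plain in $H$.

If the skeletons differ, let $\pi$ be an edge of one graph, $H$, whose ends are non-adjacent in the other, $G$. Otherwise let $\pi$ be a shortest path that is a complex in exactly one of the graphs, and call that graph $G$. No proper segment of $\pi$ is a complex in $G$, so by minimality none is a complex in $H$. Hence $\pi$ is plain in $H$.

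Write $\pi=(\gamma_0,\dots,\gamma_n)$, with ends $\alpha=\gamma_0$ and $\beta=\gamma_n$, and let $P$ have the density

$$p(x)=2^{-|V|}\prod_{i=1}^n\left(1+\tfrac12x_{\gamma_{i-1}}x_{\gamma_i}\right),\qquad x\in\{-1,1\}^V.$$

Under $P$ the variable $X_\alpha$, the $n$ products $X_{\gamma_{i-1}}X_{\gamma_i}$ and the coordinates off $\pi$ are mutually independent. The products have mean $\tfrac12$ and the others have mean $0$. Hence $X_\alpha$ and $X_\beta$ have covariance $2^{-n}\ne0$.

*$P$ is $H$-Markovian.* Let $A\perp B\mid C\,[H]$. A segment of $\pi$ with one end in $A$ and the other in $B$ is plain in $H$. By lemma 1.1 it is a path in $M_H(A\cup B\cup C)$, so it meets $C$. Partition $V\setminus C$ into blocks, namely the pieces of $\pi$ left after deleting $C$ and the remaining single vertices. No block meets both $A$ and $B$. For fixed $x_C$ the density is a product over the blocks, so $A\perp B\mid C\,[P]$.

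*$P$ is not $G$-Markovian.* Put $S=an_G(\{\alpha,\beta\})$ and $C=S\setminus\{\alpha,\beta\}$. The vertices $\alpha$ and $\beta$ are non-adjacent in $G$, and by (1.2) and lemma 1.2 they are not married in $M_G(S)$. All other vertices of $M_G(S)$ belong to $C$, so $\alpha\perp\beta\mid C\,[G]$. On the other hand $\pi$ is a single edge or a complex of $G$, so by (1.2) it avoids $C$. Thus $X_C$ is independent of the correlated pair $(X_\alpha,X_\beta)$, and $\alpha\perp\beta\mid C\,[P]$ fails. □

Frydenberg formulates equivalence for the measures satisfying the *intersection property*, his condition (CI5): for disjoint $A,B,C,D$,

$$A\perp B\mid C\cup D\,[P]\ \text{ and }\ A\perp C\mid B\cup D\,[P]\quad\text{imply}\quad A\perp B\cup C\mid D\,[P].$$

Every strictly positive measure on $\{-1,1\}^V$ has this property, since the two premises say that $p(x_A\mid x_B,x_C,x_D)$ depends neither on $x_B$ nor on $x_C$. His theorem 5.6 is the equivalence of (i) and (iv) below, and (iii) is the extension by Andersson, Madigan & Perlman (1997).

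**Theorem 3.2** (*Markov equivalence*)
*For chain graphs $G$ and $H$ on the same finite set $V$ the following are equivalent:*

(i) *$G$ and $H$ have the same skeleton and the same (minimal) complexes;*

(ii) *$G$ and $H$ have the same separations;*

(iii) *every probability measure on a product space indexed by $V$ is $G$-Markovian if and only if it is $H$-Markovian;*

(iv) *the equivalence in* (iii) *holds for all measures with the intersection property;*

(v) *the equivalence in* (iii) *holds for all strictly positive measures on $\{-1,1\}^V$.*

*Proof.* Proposition 2.2 gives (i) ⇒ (ii), and (ii) ⇒ (iii) holds by definition. The implications (iii) ⇒ (iv) ⇒ (v) only restrict the class of measures. Proposition 3.1 gives (v) ⇒ (i). □

## 4. Discussion

The theorem itself is known, and the contribution of this paper is the argument of section 2. We are not aware of an earlier statement of lemma 2.1. The lemmas of section 1 are elementary and no novelty is claimed for them. Lemma 1.2 is implicit in the proof of Frydenberg's proposition 5.3, and Andersson, Madigan & Perlman (1996) define the moral graph in this way.

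Choosing shortest connecting paths, with colliders as close as possible to the conditioning set, is a familiar device for directed acyclic and ancestral graphs; see e.g. Ali, Richardson & Spirtes (2009). In lemma 2.1 we apply it to one marriage at a time, so the connecting path itself never has to be altered. The measure in proposition 3.1 is Frydenberg's, up to the strength of the interaction, and so is the argument that it is not $G$-Markovian.

Sufficiency uses no property of conditional independence. It therefore holds for the global Markov property of any relation on triples of sets, including the abstract relations mentioned in Frydenberg's discussion. His other results, on the local and pairwise properties, on factorization and on the largest graph of an equivalence class, are neither used nor reproved here.
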